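# On the Number of Probes Needed to Order a Random Clone Library in the Presence of Hybridization Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ordering clones by minimum linking distance is known to be strongly consistent for a fixed library scored without error. We determine how many probes are needed when the library grows and the data contain errors. The model has $n$ clones of equal length placed uniformly at coverage $c$, and $m$ Poisson probes with $\lambda$ sites per clone length. False positives and false negatives occur independently at rates $\alpha$ and $\beta$. We assume that $c-\log n\to\infty$ and that, for a fixed $\eta>0$, $c\le n^{1-\eta}$, $1/n\le\lambda\le1/\eta$ and $\alpha,\beta\le\frac12-\eta$. We first find an asymptotically exact formula for the probability that minimum linking distance recovers the whole order. Next we show that no method succeeds with probability tending to one unless $m$ grows faster than $(nc/\lambda)(1+(\alpha+\beta)n)$. Finally, when $c$ also exceeds a sufficiently large constant multiple of $\log(1/\lambda)$, we give a polynomial-time method that attains this bound. For fixed $\lambda$ and fixed positive error rates, the optimal threshold is $n^2c$, whereas that of minimum linking distance is $n^2c^2$.

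---

An ordered clone collection is built by scoring each clone against a panel of probes and then arranging the clones so that neighbors have similar fingerprints. Cuticchia et al. (1992) proposed choosing the arrangement with the smallest total number of differences between neighbors, which is a traveling salesman problem. Xiong et al. (1996) proved this estimator strongly consistent. Their theorem holds the library fixed, assumes error-free hybridization and gives no rate. Among the problems they left open were the reliability of the estimated map, the effect of errors, and the existence of better methods.

The closest quantitative work concerns the random library of Lander and Waterman (1988) with Poisson probes. Alizadeh et al. (1995) studied ordering algorithms in this model. Dyer et al. (1995) determined the number of probes needed to order the entire library from error-free fingerprints, and we claim no novelty for that threshold. Ben-Dor and Chor (1997) bounded the sample size for the related problem of radiation hybrid mapping.

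Later work treats noisy ordering in other models. Bagaria et al. (2020) found the recovery threshold for a Hamiltonian cycle hidden among independent edge weights, where the traveling salesman estimator is optimal. Issartel et al. (2024) obtained minimax rates for reordering a similarity matrix with independent noise. These results do not cover fingerprint distances, which are dependent and whose variance changes with the separation of the clones.

Our aim is to replace the consistency theorem by necessary and sufficient conditions that allow for errors. The EXAMPLE shows how errors mislead the linking distance. Assumptions are given under MODEL, and the conclusions are described informally under CONSISTENCY. Tools and a new ordering method appear under METHODS. Three theorems are stated and proved under RESULTS, and their limits are noted in the DISCUSSION.

## EXAMPLE

Eight consecutive clones, listed in their true order, are scored with three probes.

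| Clone | 1 | 2 | 3 | **4** | **5** | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Probe A | 1 | 1 | 1 | **1** | **0** | 0 | 0 | 0 |
| Probe B | 0 | 0 | 1 | **0** | **1** | 0 | 0 | 0 |
| Probe C | 1 | 1 | 1 | **0** | **1** | 0 | 1 | 1 |

Probe A has a site between the left ends of clones 4 and 5. Probe B shows two false positives, and probe C two false negatives. The true order has total linking distance 9, and exchanging clones 4 and 5 lowers it to 7.

In judging this exchange, the linking distance consults only clones 3 to 6, so the three probes have equal votes. The outer clones show that only probe A changes state here. The optimal method below uses such flanking clones to discard votes like those of B and C.

## MODEL

**Model for fingerprinting with errors:** The clone length is the unit of distance, and the length of a probe is neglected.

**Assumption 1 (library):** The left ends of the $n$ clones are independent and uniform on $[0,N]$. The coverage is $c=n/N$.

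We number the clones so that their left ends satisfy $x_1<\dots<x_n$. The experimenter sees them under randomly assigned ID numbers. Gap $a$ has length $g_a=x_{a+1}-x_a$, and $G=\max_a g_a$.

**Assumption 2 (probes):** The sites of the $m$ probes form independent Poisson processes of intensity $\lambda$, independent of the library. We put $Z_{ij}=1$ if probe $j$ has a site in $[x_i,x_i+1]$, and $Z_{ij}=0$ otherwise.

**Assumption 3 (errors):** The observation $Y_{ij}$ is obtained from $Z_{ij}$ by changing 0 to 1 with probability $\alpha$, and 1 to 0 with probability $\beta$, independently for all entries.

**Assumption 4 (range of the parameters):** The parameters may vary with $n$. As $n\to\infty$ we have $c-\log n\to\infty$, and for a fixed $\eta\in(0,\frac12)$,
$$c\le n^{1-\eta},\qquad 1/n\le\lambda\le1/\eta,\qquad 0\le\alpha,\beta\le\tfrac12-\eta .$$

The condition $c-\log n\to\infty$ makes consecutive clones overlap with probability tending to one. It takes the place of the staircase assumption of Xiong et al. (1996). The range of $\lambda$ includes low copy number probes, for which $\lambda N$ is of order one. Write
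$$\varepsilon=\alpha+\beta,\qquad\theta=1-\varepsilon,\qquad\sigma^2=\alpha^2+\lambda\beta^2 .$$

Below, $C$ and $\kappa$ are positive constants that depend only on $\eta$, unless stated otherwise, and may change from line to line. The symbol $\asymp$ means equality up to such factors. "With high probability" (w.h.p.) means with probability tending to one. Calculations about probes are conditional on the library, and the index $j$ is dropped for a single probe.

**Linking distance:** Let $D(i,k)=\sum_j(Y_{ij}-Y_{kj})^2$. Minimum linking distance estimation minimizes the sum of $D$ over successive clones. We call it *correct* if the true order and its reverse are the only minimizers. Any other method is correct if it outputs one of these two orders.

We also consider the relaxation of Held and Karp (1970), which minimizes total length over convex combinations of spanning trees having average degree at most 2 at every clone. This linear program is solvable in polynomial time (Grötschel et al. 1981). It is correct if its unique solution is the true path $T_0$.

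**Identifiability:** If the left ends of clones $i$ and $k$ are a distance $d$ apart, then
$$P(Z_i\ne Z_k)=q(d)=2e^{-\lambda}\bigl(1-e^{-\lambda\min(d,1)}\bigr).$$
For $0\le g\le\min(d,1)$ this gives
$$q(d)\le2\lambda\min(d,1),\qquad q(d)-q(g)\ge2\lambda e^{-2\lambda}\,(\min(d,1)-g).\tag{1}$$
Put $\xi_i=Y_i-\alpha-\theta Z_i$. Given the $Z_i$, these variables are independent and centered, with variance $\alpha(1-\alpha)$ if $Z_i=0$ and $\beta(1-\beta)$ if $Z_i=1$. Hence
$$E(Y_i-Y_k)^2=\theta^2q(d)+2E\xi_1^2 .\tag{2}$$
Errors therefore preserve the ranking of the expected distances. Their effect is on the number of probes required.

## CONSISTENCY

Two sample sizes govern the problem:
$$m_0=\frac{nc}{\lambda}(1+\varepsilon n),\qquad m_1=m_0+\Bigl(\frac{nc\,\sigma}{\lambda}\Bigr)^2 .\tag{3}$$
Under Assumptions 1–4, minimum linking distance is correct w.h.p. exactly when $m/m_1\to\infty$. No method is correct w.h.p. unless $m/m_0\to\infty$. That condition is also sufficient if $c\ge C_0\log(1/\lambda)$, where $C_0$ depends only on $\eta$. The extra requirement holds automatically for fixed $\lambda$. Some cases follow, up to constant factors.

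| Setting | Best method | Minimum linking distance |
|---|---|---|
| No errors | $nc/\lambda$ | $nc/\lambda$ |
| Fixed $\lambda$, fixed $\varepsilon>0$ | $n^2c$ | $n^2c^2$ |
| Fixed $\lambda$, varying $\varepsilon$ | $nc(1+\varepsilon n)$ | $nc(1+\varepsilon n)(1+\varepsilon c)$ |
| $\lambda=1/N$, fixed $\alpha>0$, $c\ge C_0\log n$ | $n^3$ | $n^4$ |

Thus, for fixed $\lambda$, minimum linking distance has the optimal threshold if and only if $\varepsilon c$ stays bounded.

The three terms of $m_1$ have a simple interpretation. The smallest gap has length about $1/(nc)$, and some site must fall in it. A site in a neighboring gap, combined with one error, casts a vote that cannot be told from a genuine one. Two errors also cast a vote, as in the EXAMPLE, but these votes can be filtered out.

## METHODS

**Standard inequalities:** We use the inequalities of Hoeffding and Bernstein (see Boucheron et al. 2013). For independent, identically distributed $\zeta_j$ with $|\zeta_j|\le3$ and $E\zeta_j^2\le v$, the latter gives
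$$P\Bigl(\sum_{j\le m}(\zeta_j-E\zeta_j)\le-t\Bigr)\le\exp\Bigl(-\frac{\kappa t^2}{mv+t}\Bigr).\tag{4}$$
In particular, the sum is within $C(\sqrt{mv\log n}+\log n)$ of its mean with probability at least $1-n^{-4}$.

The squared Hellinger distance $\sum(\sqrt p-\sqrt{p'})^2$ is jointly convex, is subadditive over independent observations, and bounds the squared total variation distance (see Tsybakov 2009). We also use $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/(p+p')$.

**Gaps in a random library:** By the usual representation of uniform spacings,
$$g_a=\rho X_a/c,\qquad\rho=n/(X_0+\dots+X_n),$$
where the $X_a$ are independent standard exponential variables. Call gap $a$ *short* if $X_a\le(\log^2n)/n$.

**Lemma 1 (typical libraries):** W.h.p. the following hold.

(a) $|\rho-1|\le n^{-1/3}$ and $G\le\min\{1-1/c,\ 2(\log n)/c\}$.

(b) The first two and the last two gaps have length at least $1/(c\log n)$.

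(c) If gap $a$ is short, then $1/(c\log^3n)\le g_{a\pm1}\le c^{-1/2}$.

(d) Any two short gaps differ by at least 3 in index and by more than 2 in position.

**Proof:** Since $\rho=1+O_P(n^{-1/2})$ and $\max X_a=\log n+O_P(1)$, part (a) follows from $c-\log n\to\infty$. Part (b) fails with probability $O(1/\log n)+o(1)$.

The expected number of short gaps is at most $\log^2n$. Given (a), a union bound for the failure of (c) is therefore $C\log^2n\,(\log^{-3}n+e^{-\sqrt c/2})=o(1)$.

Two short gaps have indices within $\lceil20c\rceil$ of each other with probability $O(c\log^4n/n)$. Some short gap is followed by $\lceil20c\rceil$ exponentials with sum below $10c$ with probability at most $e^{-\kappa c}\log^2n$. Both bounds tend to zero, which proves (d). ∎

**Comparing trees with the true path:** A link $(i,k)$ *spans* gap $a$ if $i\le a<k$. The following exchange property of spanning trees is standard.

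**Lemma 2 (matching links to gaps):** The links of any spanning tree can be matched bijectively to the $n-1$ gaps so that each link spans its gap.

**Proof:** The gaps spanned by a set of tree links form maximal runs of consecutive gaps. A run of $r$ gaps involves $r+1$ clones, so it contains at most $r$ of the links. Hall's marriage theorem applies. ∎

This already extends strong consistency to data with errors. Fix a library with $h_0=\min(\min_ag_a,\,1-G)>0$. By Lemma 2, the estimator is correct if $D(i,k)>D(a,a+1)$ whenever $(i,k)\ne(a,a+1)$ spans gap $a$. By (1), (2) and Hoeffding's inequality, this fails with probability at most
$$n^3\exp(-2m\theta^4\lambda^2e^{-4\lambda}h_0^2),$$
which is summable in $m$. The thresholds (3) require finer arguments.

**The flank method:** Put $R=\lceil4/\eta\rceil$ and $L=\lceil\eta^{-2}\log(c/\lambda)\rceil$. Steps 1 and 2 use distances $D$ computed from the first $\lfloor m/2\rfloor$ probes. Step 3 uses the remaining probes.

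1. A *sweep* starts a list with one clone and repeatedly appends the unlisted clone having the smallest distance to some listed clone. Run a sweep from any clone. Run a second sweep from the last clone of the first, and let $\tau(i)$ be the position of clone $i$ in the second list.

2. Call a pair $i,k$ *doubtful* if $0<\tau(k)-\tau(i)<R$ and $D(i,k)$ exceeds the smallest of all pairwise distances by at most $m\lambda n^{-\eta/4}/c$.

3. The *left flank* of a doubtful pair consists of the $L$ clones in positions $\tau(i)-R,\ \tau(i)-R-1,\dots$. The *right flank* consists of the $L$ clones in positions $\tau(k)+R,\ \tau(k)+R+1,\dots$. Read both flanks outward. Set $W_j=1$ if probe $j$ shows a strict majority of ones in every initial segment of the left flank, and a strict majority of zeros in every initial segment of the right flank. Otherwise set $W_j=0$. Place $i$ before $k$ if and only if $\sum_j(Y_{ij}-Y_{kj})W_j>0$.

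4. Compare all other pairs, and any pair whose flanks do not fit in the list, by $\tau$. Sort the clones by their numbers of predecessors.

The method takes $O(n^2m)$ operations and does not need to know $\alpha$ or $\beta$. A sweep is the algorithm of Prim (1957), and repeated sweeps have been used in seriation by Laurent and Seminaroti (2017). Refining a rough order by left and right reference sets, with sample splitting, also appears in Issartel et al. (2024). The particular weight $W_j$ is what removes the last term of $m_1$ here.

## RESULTS

**Minimum linking distance:** Define
$$\gamma=2\theta^2\lambda e^{-\lambda},\qquad\nu=2e^{-\lambda}\alpha^2(1-\alpha)^2+2(1-e^{-\lambda})\beta^2(1-\beta)^2,$$
so that $\gamma\asymp\lambda$ and $\nu\asymp\sigma^2$. Let $\Gamma$ be the sum of two independent standard exponentials, and put
$$V=m\bigl(\nu+\varepsilon\lambda e^{-\lambda}\Gamma/c\bigr).$$
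Given $V$, let $U$ and $U'$ be independent Poisson variables with mean $V$. Finally, put
$$\Lambda=\frac{nc}{\gamma m}\,E(1+U-U')_+ .\tag{5}$$

**Theorem 1 (reliability of minimum linking distance):** Under Assumptions 1–4, for every sequence $m=m(n)\ge1$,
$$P(\text{minimum linking distance is correct})=e^{-\Lambda}+o(1).$$
This probability tends to one if and only if $m/m_1\to\infty$, and to zero if and only if $m/m_1\to0$. The same statements hold for the linear relaxation.

Without errors, $\Lambda=nce^\lambda/(2\lambda m)$. For fixed $\lambda,\alpha,\beta$ with $\varepsilon>0$ and $m\to\infty$, the normal approximation gives $\Lambda\sim(nc/\gamma)\sqrt{\nu/(\pi m)}$.

The proof needs two lemmas. Exchanging clones $a$ and $a+1$ in the true order increases the total linking distance by $2S_a$, where
$$S_a=\sum_j(Y_{aj}-Y_{a+1,j})(Y_{a-1,j}-Y_{a+2,j}).$$
Write $\zeta$ for one summand and $p_\pm=P(\zeta=\pm1)$. Put
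$$t_a=m\gamma X_a/c,\qquad v_a=m\bigl(\nu+\varepsilon\lambda e^{-\lambda}(X_{a-1}+X_{a+1})/c\bigr).$$

**Lemma 3 (exchanges at short gaps):** For a library as in Lemma 1, the $S_a$ at short gaps are independent. Uniformly over these gaps,
$$m(p_+-p_-)=(1+o(1))\,t_a,\qquad mp_-=(1+o(1))\,v_a .$$

**Proof:** The variable $S_a$ depends only on the sites in $[x_{a-1},x_{a+2}+1]$ and on the errors in four clones. Lemma 1(c,d) therefore gives independence.

Consider the pattern $Z_{a-1}Z_aZ_{a+1}Z_{a+2}$. The four left ends lie within $o(1)$ of one another, so no 1 can lie between two 0's. Hence $E\zeta=\theta^2[P(1100)+P(0011)]$. Here
$$P(1100)=(1-e^{-\lambda g_a})e^{-\lambda(1+g_{a+1})},$$
and $P(0011)$ is symmetric. This proves the first formula.

The event $\zeta=-1$ requires an error. Patterns with $Z_a\ne Z_{a+1}$ thus contribute $O(\varepsilon\lambda g_a)$ to $p_-$, which is $o(v_a/m)$ by Lemma 1(c). The other possible patterns are listed below, with $A_0=\alpha(1-\alpha)$ and $A_1=\beta(1-\beta)$. The middle column is accurate to a factor $1+o(1)$.

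| Patterns | Total probability | Conditional probability of $\zeta=-1$ |
|---|---|---|
| 0000 | $e^{-\lambda}$ | $2A_0^2$ |
| 1111 | $1-e^{-\lambda}$ | $2A_1^2$ |
| 1000, 0001 | $\lambda e^{-\lambda}(g_{a-1}+g_{a+1})$ | $\alpha+O(\varepsilon^2)$ |
| 1110, 0111 | $\lambda e^{-\lambda}(g_{a-1}+g_{a+1})$ | $\beta+O(\varepsilon^2)$ |
| 1001 | $o(1)$ | $2A_0^2$ |

Since $\lambda\varepsilon^2\le C\sigma^2$, the last row and the $O(\varepsilon^2)$ terms contribute $o(\nu)$. Summing the rows gives the second formula. ∎

The next lemma shows that these exchanges are the only competitors that matter.

**Lemma 4 (reduction to exchanges):** Suppose that $m/m_1$ is bounded away from zero. Then w.h.p. the following implication holds: if $S_a>0$ at every short gap, then the relaxation is correct, and hence so is minimum linking distance.

**Proof:** Constants here may depend on the lower bound for $m/m_1$. Fix a library as in Lemma 1. From (3),
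$$1\le\frac{Cm\lambda}{nc},\qquad\frac{\varepsilon\lambda}{c}+\sigma^2\le\frac{Cm\lambda^2}{n^2c^2}.\tag{6}$$

*Step 1: removing the noise attached to single clones.* Put $u_i=\sum_j\xi_{ij}^2$ and $B(i,k)=D(i,k)-u_i-u_k$. One probe contributes
$$\theta^2(Z_i-Z_k)^2+2\theta(Z_i-Z_k)(\xi_i-\xi_k)-2\xi_i\xi_k$$
to $B(i,k)$. Let $(i,k)\ne(a,a+1)$ span gap $a$, and put $d=x_k-x_i$ and $h=\min(d,1)-g_a$. By (1), each summand of $B(i,k)-B(a,a+1)$ has mean at least $\kappa\lambda h$.

To bound its second moment, note that $E\xi_i^2\xi_k^2\le\sigma^2$ and $E(Z_i-Z_k)^2(\xi_i-\xi_k)^2\le\varepsilon q(d)$. Also, $(Z_i-Z_k)^2$ and $(Z_a-Z_{a+1})^2$ differ with probability at most
$$q(x_a-x_i)+q(x_k-x_{a+1}).$$
The second moment is therefore at most $C(\lambda h+\varepsilon\lambda G+\sigma^2)$ if $d\le1$, and at most $C(\lambda+\sigma^2)$ if $d>1$.

Apply (4) to all triples $i,a,k$. If $d\le1$, the term $C\sqrt{m\lambda h\log n}$ is at most half the mean plus $C\log n$. If $d>1$, then $h\ge1/c$, while $\sqrt{m\lambda\log n}=o(m\lambda/c)$ by (6). The remaining terms are bounded using (6) and $G\le2(\log n)/c$. Thus w.h.p., for all triples,
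$$B(i,k)-B(a,a+1)\ge\kappa m\lambda h-\Delta,\qquad\Delta=\frac{Cm\lambda\log n}{nc}.\tag{7}$$

Since $E\xi_i^4\le\varepsilon$, we also have w.h.p.
$$\max_i|u_i-Eu_1|\le C(\sqrt{m\varepsilon\log n}+\log n)=o\Bigl(\frac{m\lambda}{c\log n}\Bigr).\tag{8}$$
The last estimate follows from (6), $\lambda\ge1/n$ and $c\le n^{1-\eta}$.

*Step 2: adjusting at short gaps.* Suppose that $S_b>0$ at every short gap $b$. The open interval
$$\bigl(B(b+1,b+2)-B(b,b+2),\ \ B(b-1,b+1)-B(b-1,b)\bigr)$$
has length $2S_b$. By (7), its left end is at most $\Delta$ and its right end is at least $-\Delta$. Choose $w_{b+1}$ in this interval with $|w_{b+1}|\le2\Delta$, and set all other $w_i$ to zero. Put $B'(i,k)=B(i,k)-w_i-w_k$. We claim that
$$B'(i,k)>B'(a,a+1)\quad\text{whenever }(i,k)\ne(a,a+1)\text{ spans gap }a.\tag{9}$$

If the link spans a gap other than $a$ that is not short, then $h\ge(\log^2n)/(2nc)$. By (7), the difference in (9) is then at least $\kappa m\lambda h$.

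Otherwise, Lemma 1(d) shows that the link spans only gap $a$ and one adjacent short gap $b$. Either the link is $(b-1,b+1)$ with $a=b-1$, or it is $(b,b+2)$ with $a=b+1$. These are the two inequalities ensured by the choice of $w_{b+1}$. This proves (9).

For links $(1,k)$ with $k\ge3$, and $(i,n)$ with $i\le n-2$, Lemma 1(a,b) gives $h\ge1/(c\log n)$. The difference in (9) is then at least $\Delta'=\kappa m\lambda/(c\log n)$.

*Step 3: comparing solutions.* For a spanning tree $T$, let $J(T)=B'(T)-B'(T_0)$. Lemma 2 and (9) show that $J(T)>0$ unless $T=T_0$, and that
$$J(T)\ge\tfrac12\Delta'\,(\deg_T1+\deg_Tn-2).$$
Take a feasible combination of trees, and denote averages over it by bars. With $y_i=u_i+w_i-Eu_1$, its length exceeds that of $T_0$ by
$$\bar J+\sum_iy_i\bigl(\overline{\deg}\,i-\deg_{T_0}i\bigr).$$
The degree differences sum to zero. They are nonnegative at clones $1$ and $n$ and nonpositive elsewhere. The last sum therefore has absolute value at most
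$$2\max_i|y_i|\,\bigl(\overline{\deg}\,1+\overline{\deg}\,n-2\bigr).$$
By (8), $\max|y_i|=o(\Delta')$, so this is at most $\bar J/2$. Every feasible solution other than $T_0$ is strictly longer than $T_0$. ∎

**Proof of Theorem 1:** Put $\omega=\gamma m/(nc)$ and $\chi=\min(\omega,\omega^2/EV)$. By (3), $\chi\asymp m/m_1$. The first, second and fourth moments of $U-U'$ give $E(1+U-U')_+\asymp1+\sqrt{EV}$. Hence $\Lambda\to0$ if and only if $\chi\to\infty$, and $\Lambda\to\infty$ if and only if $\chi\to0$.

It remains to prove the formula. By passing to subsequences, we may assume that $\chi$ has a limit in $[0,\infty]$.

For fixed $s$, let $\mathcal A_s=\{a:nX_a\le s\}$. Its size is asymptotically Poisson with mean $s$, and w.h.p. its elements are at least 3 apart and away from the ends. Given such a set, the pairs $(nX_a,\ X_{a-1}+X_{a+1})$, $a\in\mathcal A_s$, are independent. Their common law converges in total variation to that of $(r,\Gamma)$, with $r$ uniform on $[0,s]$ and independent of $\Gamma$. Note that $t_a=\omega nX_a$.

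*Case 1: $\chi\to0$.* For $a\in\mathcal A_s$, the squared Hellinger distance between $S_a$ and $-S_a$ is at most
$$\frac{2m(p_+-p_-)^2}{p_++p_-}\le\frac{Ct_a^2}{t_a+v_a}.$$
This tends to zero in probability, because $t_a\le s\omega$ and $V\ge\min(1,\Gamma/2)EV$. Thus $P(S_a>0)\le\frac12+o(1)$.

Correctness requires every $S_a>0$. By independence, its probability is at most $E2^{-|\mathcal A_s|}+o(1)=e^{-s/2}+o(1)$. Since $s$ is arbitrary, the probability tends to zero.

*Case 2: $\chi$ has a positive or infinite limit.* Let $f_a$ be the probability that $S_a\le0$, given the library. By Lemmas 3 and 4, both the estimator and the relaxation are correct with probability
$$E\prod_{a\text{ short}}(1-f_a)+o(1).$$
For typical libraries, (4) gives $f_a\le\exp(-\kappa t_a^2/(t_a+v_a))$. The density of $nX_a$ is at most $1/n$, and $V\le(1+\Gamma)EV$. The short gaps outside $\mathcal A_s$ therefore change the expected product by at most $I(s)+o(1)$, where
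$$I(s)=\int_s^\infty E\exp\Bigl\{-\kappa\chi\min\Bigl(r,\frac{r^2}{1+\Gamma}\Bigr)\Bigr\}\,dr .$$
If $\chi\to\infty$, then $I(0)\to0$ and the proof is finished. If the limit of $\chi$ is finite, then $I(s)\to0$ as $s\to\infty$, uniformly for large $n$.

Let $F(t,v)$ be the probability that a Poisson variable of mean $t+v$ does not exceed an independent one of mean $v$. Uniformly over short gaps in typical libraries,
$$f_a=F(t_a,v_a)+o(1).$$
To see this, use Lemma 3 along subsequences. If $t_a$ and $v_a$ converge, Poisson convergence applies, since $m\to\infty$. If $t_a+v_a\to\infty$, then $\operatorname{Var}S_a\sim t_a+2v_a$. The Berry–Esseen theorem then shows that both sides equal $\Phi(-t_a/\sqrt{t_a+2v_a})+o(1)$.

The description of $\mathcal A_s$ now yields
$$E\prod_{a\in\mathcal A_s}(1-f_a)=\exp\Bigl\{-\int_0^sEF(\omega r,V)\,dr\Bigr\}+o(1).$$
Inequality (4) passes to the Poisson limit, so the rest of this integral is also at most $I(s)$.

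Finally, let $\Pi$ be an independent Poisson process of rate one. Given $V=v$, we have $F(t,v)=P(\Pi(t)\le U-U')$. The process spends mean time one at each nonnegative integer. Hence
$$\int_0^\infty EF(\omega r,V)\,dr=\omega^{-1}E(1+U-U')_+=\Lambda .$$
Letting $s\to\infty$ completes the proof. ∎

At fixed error rates, the failure is not an artifact of counting ties as incorrect. If $\nu$ is bounded away from zero and $m\to\infty$, then $P(S_a=0)\to0$. Case 1 then shows that w.h.p. some wrong order is strictly shorter than the true one.

**A bound for all methods:** The next theorem allows the method to be randomized and to know all the parameters.

**Theorem 2 (necessary number of probes):** Under Assumptions 1–4, if $m/m_0\to0$, then every method is correct with probability tending to zero. If $m/m_0$ is bounded, then for large $n$ the probability is bounded away from one, uniformly over methods.

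**Proof:** Fix $s,b>0$ and put $w=b/c$. Call two clones *close* if their left ends $x<x'$ satisfy $g=x'-x\le s/(nc)$. For large $n$, we have $g\le w<\frac14$ and $\lambda w\le1$. Their *windows* are $(x-w,\,x'+w)$ and its translate by 1. Call the pair *isolated* if no other clone has an end in either window.

The expected number of close pairs is at most $s$. A third clone spoils a given pair with probability at most $9w/N$. So all close pairs are isolated with probability at least $1-9sb$. The number of gaps of length at most $s/(nc)$ is asymptotically Poisson with mean $s$.

We bound the effect of exchanging the ID numbers of an isolated close pair. For one probe, condition on its sites outside the windows, and on whether each window contains a site. This determines $Z_i$ for every other clone. Let $P_{10}$ and $P_{01}$ be the conditional probabilities of the two discordant observations on the pair. The exchange swaps these probabilities and changes nothing else.

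If both windows are empty, or if a site lies between them, then $P_{10}=P_{01}$. The remaining case has probability at most $6\lambda w$.

In that case, divide each window into three pieces: an outer piece of length $w$ lying in neither clone, a central piece of length $g$ lying in one, and an inner piece of length $w$ lying in both. Given that a window is occupied:

- its central piece is occupied with probability at most $Cg/w$;
- all its sites lie in the outer piece with probability at least $\kappa$;
- its inner piece is occupied with probability at least $\kappa$.

So the true states of the two clones differ with probability at most $Cg/w$, and each of the states 00 and 11 has probability at least $\kappa$. It follows that
$$|P_{10}-P_{01}|\le Cg/w,\qquad P_{10}+P_{01}\ge\kappa\varepsilon .$$
The conditional squared Hellinger distance is at most $C\min\{g/w,\ g^2/(\varepsilon w^2)\}$. Average over the conditioning and sum over probes. The squared total variation distance between the two data distributions is then at most
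$$Cm\lambda\min\Bigl(g,\frac{g^2}{\varepsilon w}\Bigr)\le C\,\frac{m}{m_0}\Bigl(s+\frac{s^2}{b}\Bigr)=:t^2 .$$

Suppose that there are at least $K$ close pairs and that all close pairs are isolated, hence disjoint. Reveal all positions and ID numbers, except for the assignment of the two ID numbers within each of the first $K$ pairs. The $2^K$ assignments are equally likely. For large $n$ they give distinct orders, even up to reversal. Their data distributions all lie within total variation $Kt$ of any one of them. Any method is therefore correct with conditional probability at most $2^{-K}+Kt$.

If $m/m_0\to0$, take $b=s^{-2}$. The limit superior of the success probability is at most
$$P(\text{Poisson}(s)<K)+9/s+2^{-K}.$$
Let $s\to\infty$ and then $K\to\infty$.

If $m/m_0$ is bounded, take $K=1$, $b=1/36$, and $s\le1$ so small that $t\le\frac14$. The required configuration has probability at least $1-e^{-s}-s/4-o(1)\ge s/4-o(1)$. The method fails with probability at least $s/16-o(1)$. ∎

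**Attaining the bound:** We now analyze the method described under METHODS.

**Theorem 3 (optimality of the flank method):** There is a constant $C_0=C_0(\eta)$ with the following property. Under Assumptions 1–4, if $c\ge C_0\log(1/\lambda)$ and $m\ge m_0$, then the flank method fails with probability at most
$$C\sqrt{m_0/m}+o(1).$$
Consequently, for this range of coverage, the order can be recovered w.h.p. if and only if $m/m_0\to\infty$, and it can then be recovered in polynomial time.

**Proof:** *Step 1: the sweeps.* Put $\delta=n^{-\eta/3}/c$. Each summand of $D(i,k)$ has second moment at most $2(\lambda+\varepsilon)$. Moreover, $m\ge m_0$ and $\lambda\ge1/n$ give
$$\frac{c^2(\lambda+\varepsilon)}{m\lambda^2}\le\frac{2c}{n}\le2n^{-\eta}.$$
By (2) and (4), w.h.p. and uniformly over pairs,
$$D(i,k)=D_0+\lfloor m/2\rfloor\,\theta^2q(|x_i-x_k|)+o(m\lambda\delta),\tag{10}$$
where $D_0$ does not depend on the pair.

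At any step of a sweep, let $d^*$ be the least separation between the left ends of a listed and an unlisted clone. Then $d^*\le G\le1-1/c$. By (1) and (10), the appended clone is within $d^*+\delta$ of a listed clone. In particular, if it jumps over an unlisted clone that lay beyond all the listed ones, those two clones are within $\delta$ of each other. Hence every unlisted clone lying between listed clones is within $\delta$ of a listed clone.

Cut the library into *blocks* at all gaps longer than $2\delta$. W.h.p. every block has at most $R$ clones, since $n(4n^{-\eta/3})^R\to0$. By Lemma 1(b), clones $1$ and $n$ are blocks by themselves.

When a sweep first enters a new block, the appended clone is more than $2\delta$ from the listed clones, so $d^*>\delta$. The listed clones must then be consecutive, and the new clone jumps only over members of its own block.

It follows that the first sweep ends as soon as it has listed both $1$ and $n$. The second sweep starts at one of them. By reflection, we may suppose that it starts at $1$. It then lists the blocks one after another in their true order. In particular, $|\tau(i)-i|<R$ for all $i$, and $\tau$ correctly compares clones from different blocks.

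*Step 2: the doubtful pairs.* W.h.p. the smallest gap is below $\delta$. By (10), the smallest distance is then $D_0+O(m\lambda\delta)$. Since $\delta=o(n^{-\eta/4}/c)$, every pair within a block is doubtful, and every doubtful pair has separation at most $Cn^{-\eta/4}/c$.

Put $L'=L+4R$. We claim that w.h.p., for every $a$ with $X_a\le Cn^{-\eta/4}$, the clones $a-L',\dots,a+1+L'$ exist and their left ends lie in an interval of length less than one.

Existence fails with probability $O(L'n^{-\eta/4})=o(1)$, as $L'=O(\log n)$. For the length, choose $C_0$ so large that $(16/\eta)^{2L'}\le e^{\eta c/16}$ for large $n$. By Chernoff's bound, the other $2L'$ exponentials have sum above $(1-\eta/16)c$ with probability at most
$$(16/\eta)^{2L'}e^{-(1-\eta/16)^2c}\le n^{-1+3\eta/16}.$$
The expected number of such indices $a$ is $O(n^{1-\eta/4})$, and $\rho\to1$. A union bound proves the claim.

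*Step 3: one comparison.* Condition on the library and the first half of the probes, assuming the events above. Take a doubtful pair with true indices $a<a'$, and put $d=x_{a'}-x_a\ge g_a$. Its flanks exist and lie on the correct sides of both clones. The $\ell$th member of either flank has true index within $\ell+4R$ of $a$. The comparison is right if
$$Q=\sum_j(Y_{aj}-Y_{a'j})W_j>0 .$$

Given the $Z_i$, the weight $W$ is independent of $(Y_a,Y_{a'})$. One summand therefore has mean $\theta E[(Z_a-Z_{a'})W]$.

With probability at least $\kappa\lambda d$, the probe has a site in $[x_a,x_{a'})$ and none in $[x_{a'},x_{a+L'}+1]$. Then $Z=1$ on clone $a$ and the whole left flank, while $Z=0$ on clone $a'$ and the whole right flank. A simple random walk with upward probability at least $\frac12+\eta$ stays strictly positive with probability at least $2\eta$. So in this case $P(W=1\mid Z)\ge4\eta^2$.

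The only negative contribution comes from $Z_a=0$, $Z_{a'}=1$, which has probability at most $\lambda d$. In that case a site lies in $(x_a+1,\,x_{a'}+1]$, and it belongs to every clone of the right flank. Hoeffding's inequality gives $P(W=1\mid Z)\le e^{-2\eta^2L}\le\lambda/c=o(1)$. The mean of one summand is thus at least $\kappa\lambda d$.

Its second moment is at most $q(d)+2\varepsilon P(W=1)$. Let $\ell^*$ be the largest $\ell\in\{1,\dots,L\}$ for which $Z$ is constant on the indices within $\ell+4R$ of $a$, and let $\ell^*=0$ if there is none. For $W=1$, one flank must show the wrong majority among its first $\ell^*$ entries. Hence
$$P(W=1\mid Z)\le e^{-2\eta^2\ell^*}.$$
For $\ell<L$, (1) gives
$$P(\ell^*=\ell)\le2\lambda\sum_{|b-a|\le\ell+1+4R}g_b .$$
Summing over $\ell$, and using $e^{-2\eta^2L}\le\lambda/c$, we obtain
$$P(W=1)\le\frac{C\lambda}{c}(X_a+H_a),\qquad H_a=1+\sum_{b\ne a}e^{-2\eta^2|b-a|}X_b .$$
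The second moment is therefore at most $C\lambda(d+\varepsilon H_a/c)$. With $M=m\lambda/c$, inequality (4) and $d\ge g_a$ give
$$P(Q\le0)\le\exp\Bigl(-\frac{\kappa MX_a^2}{X_a+\varepsilon H_a}\Bigr).\tag{11}$$

*Step 4: all comparisons.* Each clone belongs to fewer than $2R$ doubtful pairs. The right side of (11) depends only on the library, and it is at most
$$e^{-\kappa MX_a}+e^{-\kappa MX_a^2/(\varepsilon H_a)},$$
where the second term is omitted if $\varepsilon=0$. The variable $H_a$ is independent of $X_a$ and has bounded mean, and $X_a$ has density at most one. Summing over $a$ and integrating shows that some doubtful pair is misjudged with probability at most
$$Cn\Bigl(\frac1M+\sqrt{\frac\varepsilon M}\Bigr)+o(1)\le C\sqrt{m_0/m}+o(1).$$
All other pairs lie in different blocks and are correctly compared by $\tau$. This proves the bound. The final assertion follows by combining it with Theorem 2, applied along subsequences. ∎

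## DISCUSSION

Within Assumptions 1–4, formula (5) gives the limiting reliability of the whole map produced by minimum linking distance. Errors do not destroy its consistency, but they change the number of probes it needs. At fixed probe intensity and fixed positive error rates, it needs a factor $c$ more than necessary. With low copy number probes, a fixed false positive rate and $c\ge C_0\log n$, the factor is of order $n$. The loss comes from the criterion and not from the difficulty of minimizing it, since the linear relaxation has the same limiting reliability.

Several questions remain. Theorems 2 and 3 identify the optimal threshold, but not the best limiting success probability when $m/m_0$ tends to a positive constant. For rare probes with $c<C_0\log(1/\lambda)$, Theorems 1 and 2 still apply, but we have not shown that $m_0$ is always attainable. Unequal clone lengths, repeated sequences and correlated errors lie outside the model.

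Finally, exact recovery is a severe standard. The thresholds are set by the few pairs of clones that almost coincide, and they far exceed the size of a practical probe panel. It would be useful to make the same comparison of methods when a small fraction of neighbors may be exchanged.

## LITERATURE CITED

Alizadeh, F., R. M. Karp, L. A. Newberg and D. K. Weisser, 1995 Physical mapping of chromosomes: a combinatorial problem in molecular biology. Algorithmica 13: 52–76.

Bagaria, V., J. Ding, D. Tse, Y. Wu and J. Xu, 2020 Hidden Hamiltonian cycle recovery via linear programming. Oper. Res. 68: 53–70.

Ben-Dor, A., and B. Chor, 1997 On constructing radiation hybrid maps. J. Comput. Biol. 4: 517–533.

Boucheron, S., G. Lugosi and P. Massart, 2013 *Concentration Inequalities*. Oxford University Press, Oxford.

Cuticchia, A. J., J. Arnold and W. E. Timberlake, 1992 The use of simulated annealing in chromosome reconstruction experiments based on binary scoring. Genetics 132: 591–601.

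Dyer, M., A. Frieze and S. Suen, 1995 Ordering clone libraries in computational biology. J. Comput. Biol. 2: 207–218.

Grötschel, M., L. Lovász and A. Schrijver, 1981 The ellipsoid method and its consequences in combinatorial optimization. Combinatorica 1: 169–197.

Held, M., and R. M. Karp, 1970 The traveling-salesman problem and minimum spanning trees. Oper. Res. 18: 1138–1162.

Issartel, Y., C. Giraud and N. Verzelen, 2024 Minimax optimal seriation in polynomial time. arXiv:2405.08747.

Lander, E. S., and M. S. Waterman, 1988 Genomic mapping by fingerprinting random clones: a mathematical analysis. Genomics 2: 231–239.

Laurent, M., and M. Seminaroti, 2017 Similarity-first search: a new algorithm with application to Robinsonian matrix recognition. SIAM J. Discrete Math. 31: 1765–1800.

Prim, R. C., 1957 Shortest connection networks and some generalizations. Bell Syst. Tech. J. 36: 1389–1401.

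Tsybakov, A. B., 2009 *Introduction to Nonparametric Estimation*. Springer, New York.

Xiong, M., H. J. Chen, R. A. Prade, Y. Wang, J. Griffith, W. E. Timberlake and J. Arnold, 1996 On the consistency of a physical mapping method to reconstruct a chromosome in vitro. Genetics 142: 267–284.
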